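# On Sufficient Richness for Nonlinear Systems: The Dimension That an Input Transfers to the State

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sufficiently rich input makes the state of a reachable linear system span the state space. We study how much of the state space is filled by a bounded trajectory of a smooth, continuous-time, nonlinear plant of order $n$. The input has bounded derivatives, and its richness $d$ is the Hausdorff dimension of their long-run distribution, each channel being conditioned on the others. Under a controllability rank condition on the linearization, we prove that the long-run distribution of the state has dimension at least $\min\{n,d\}$, and has a density if $d>n$. For single-input plants we obtain an exact dimension formula. No stability, noise, or genericity is assumed. Under the same rank condition, $k$ sinusoids per input with rationally independent frequencies give dimension at least $\min\{n,k\}$, which is optimal. Under Hörmander's condition alone, $d>2n-1$ gives a density. Stationary solutions of polynomial plants show that, for infinitely many $n$, this threshold cannot be lowered below $6(n-1)/5$.

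**Index Terms.** Persistent excitation, sufficient richness, nonlinear systems, occupation measures, Hausdorff dimension, decoupling.

## I. Introduction

Identification and adaptive schemes learn a plant only where its state goes. For linear time-invariant (LTI) plants, the theory of persistent excitation (PE) turns this limitation into a condition on the input. Borghesi et al. [1] express that theory by counting the directions that a signal persistently spans. They show that if the stack $\mathrm D^n u$ of the input and its first $n-1$ derivatives is PE, then so is the state of every stable reachable plant of order $n$ [1, Thm. 4]. They name nonlinear systems as the next goal.

For a nonlinear plant, the number of spanned directions depends on the coordinates. It also says little about nonlinear regressors, since a single closed curve can span $\mathbb R^n$. We therefore replace it by Hausdorff dimension, and ask whether dimension still passes from the input to the state.

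If a strongly contracting plant is driven by a multisine, its steady state is a smooth function of the phases, and the question reduces to the rank of a Jacobian. For a general plant, no such regularity is available. We then face a family of curves whose inputs are known but whose positions are not. Bounding the size of their union is a problem of Kakeya type. Two lines of earlier work are relevant.

*1) Excitation:* For LTI plants, richness is described by spectral lines [2] or by Hankel matrices [3], and the Hankel condition is necessary for an input to work on all controllable plants [4]. Nonlinear results exist for structured classes such as strict-feedback, Hammerstein, and flat systems [5], [6], and for analytic systems driven by noise [7]. In [8], a lower bound on the dimension of the attractor is a hypothesis for recovering polynomial dynamics. Densities for invariant measures follow from Hörmander's condition under Markov forcing, for instance random switching [9]. Those arguments use fresh randomness, which a deterministic input does not supply.

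*2) Dimension:* Typical observables preserve the dimension of a measure [10], but a plant is given and cannot be perturbed. Ledrappier and Lindenstrauss [11] proved dimension preservation for one specific map, the projection of a geodesic flow to its surface. That statement fails in higher dimensions [12]. Sharp estimates for families of plane curves are due to Zahl [13]. The closest results to ours concern linear projections onto the osculating spaces of a nondegenerate curve: Gan, Guo, and Wang [14] proved dimension preservation, and Jeon and Oh [15] proved absolute continuity. In control terms, their model case is a chain of integrators with polynomial inputs of fixed degree.

*Contribution:* We make three contributions.

**(i)** We prove that dimension passes without loss from the input to the state, up to the value $n$, for every smooth plant satisfying a rank condition along its trajectories. Above $n$, the state has a density. For one input, the result is an equality involving the joint state-input dimension. To our knowledge, this is the first sharp statement of this kind for nonlinear plants of arbitrary order.

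**(ii)** We show that Hörmander's condition implies the rank condition once the richness exceeds $2n-1$.

**(iii)** We show that Hörmander's condition alone requires a threshold larger than $n$ by a constant factor.

The main external tool is decoupling for the moment curve [16], [17]. Our splitting by a dominant frequency coefficient adapts [14] and the iteration of [18]. Passing from constant to variable coefficients by induction on scales is an idea used in [19]. Two ingredients are specific to this paper. We represent the variations of any plant by a long chain of integrators, and we use a weight that ends the induction when this representation ceases to be accurate.

Section II sets up the problem, Section III states the results, and Section IV gives counterexamples. The proofs for Section III are in the Appendix.

*Notation:* We write $\mathrm D^ru=(u,\dot u,\dots,u^{(r-1)})$. The class $\mathcal C_b^\infty$ consists of smooth signals that are bounded together with each derivative. $\mathcal H^\beta$ is Hausdorff measure, and $\operatorname{avg}$ denotes a normalized sum or integral. The *spectrum* of a function is the support of its Fourier transform. $\mathcal P_N$ is the space of real polynomials of degree less than $N$, normed by the largest coefficient. We write $a\lesssim b$ for $a\le Cb$ with $C$ independent of the scale parameters, and $a\asymp b$ if also $b\lesssim a$.

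## II. Preliminaries and Problem Setup

### A. Preliminaries

We consider the plant

$$\dot x=f(x,u),\qquad x\in\mathbb R^n,\quad u\in\mathbb R^m,\quad f\in C^\infty. \tag{1}$$

**Definition 1 (Stationary solution).** A stationary solution is a shift-invariant probability law $P$ on solutions $(x,u):\mathbb R\to\mathbb R^{n+m}$ of (1), under which the signals and each of their derivatives have deterministic bounds. Its *state law* $\nu$ is the law of $x(0)$. □

Stationary solutions describe the long-run behavior of deterministic trajectories. Let $u\in\mathcal C_b^\infty$, and let $x$ be a bounded solution on $[0,\infty)$. Then $x\in\mathcal C_b^\infty$. Extend both signals to negative times within $\mathcal C_b^\infty$. A *limit law* of $(x,u)$ is a weak limit of the laws of $(x,u)(\cdot+\tau)$, with $\tau$ uniform on intervals $[t_j,t_j+T_j]$, where $t_j\ge0$ and $T_j\to\infty$.

By the Arzelà–Ascoli theorem, every such sequence has a convergent subsequence. Each limit law is a stationary solution, and its state law is supported in the $\omega$-limit set of $x$.

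The dimension of a measure is

$$\dim\mu=\inf\{\dim_HE:\ \mu(E)>0\}.$$

It does not increase under Lipschitz maps. It equals the essential infimum of $\liminf_{s\to0}\log\mu(B(z,s))/\log s$ [20, Ch. 10]. For a random vector $X$, we write $\dim X$ for the dimension of its law.

### B. Richness and Regularity

Let $P^c$ be the conditional law of $P$ given the entire signals $u_{c'}$, $c'\ne c$. If $m=1$, then $P^1=P$.

**Definition 2 (Richness).** The input richness and the joint richness of $P$ are

$$d_u=\min_c\sup_r\operatorname{ess\,inf}\dim_{P^c}\mathrm D^ru_c(0),\qquad 
d_{xu}=\min_c\sup_r\operatorname{ess\,inf}\dim_{P^c}\big(x(0),\mathrm D^ru_c(0)\big).\quad\square$$

These dimensions are nondecreasing in $r$, and $d_u\le d_{xu}$. The number $d_u$ depends on the input alone. Our main example is the multisine

$$u_c(t)=\sum_{j=1}^ka_{cj}\cos(\omega_{cj}t+\vartheta_{cj}),\qquad a_{cj}>0, \tag{2}$$

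whose $mk$ frequencies are rationally independent. By the Kronecker–Weyl theorem, the phases are independent and uniform under every limit law. The phases of channel $c$ are embedded smoothly by $\mathrm D^{2k}u_c(0)$, so $d_u=k$.

Along a solution, put $A=\partial_xf$ and

$$g_{c,0}=\partial_{u_c}f,\qquad g_{c,i+1}=Ag_{c,i}-\dot g_{c,i}. \tag{3}$$

Each $g_{c,i}$ is a smooth function of $(x,\mathrm D^{i+1}u)$. The *rank condition* is

$$\operatorname{span}\{f,\ g_{c,i}:1\le c\le m,\ i\ge0\}=\mathbb R^n. \tag{4}$$

This is the Silverman–Meadows test [21] for the linearization, weakened by the inclusion of $f$.

**Definition 3 (Regularity).** $P$ is regular if (4) holds almost surely at $t=0$. □

Condition (4) holds along all solutions of reachable LTI plants and of fully actuated mechanical systems. It also holds for pure-feedback plants $\dot x_i=f_i(x_1,\dots,x_{i+1})$, with $x_{n+1}=u$ and $\partial f_i/\partial x_{i+1}\ne0$.

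**Definition 4 (Hörmander's condition).** The plant satisfies Hörmander's condition if, at every $(x,u)$, the vector fields $\partial_u^\gamma f(\cdot,u)$, $|\gamma|\ge0$, and their iterated Lie brackets span $\mathbb R^n$. □

For $f=f_0+\sum_cu_cf_c$, this is the usual accessibility rank condition.

### C. Problem Statement

We seek the best lower bound on $\dim\nu$ in terms of the richness, and conditions under which $\nu$ has a density. The results must allow any dependence between the state and the input, including the future input.

## III. Main Results

### A. Plants Satisfying the Rank Condition

We start from an estimate for one input channel. It says that an oscillation visible to the input averages out along most trajectories, however their initial states are placed.

**Lemma 1.** Let $\dot x=f(t,x,v)$, with $v$ scalar and $f$ bounded together with each derivative, and define $g_i$ as in (3). Fix an integer $r\ge1$ and $0<\kappa\le1/(4r+4)$. There is $p=p(n,r,\kappa)\ge n$ such that the following holds for large $\lambda$. Let

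$$\rho_0\in[\lambda^{-\kappa}/2,\lambda^{-\kappa}],\qquad I_0=[0,\rho_0],\qquad\delta=\lambda^{-1}\rho_0^{-2r-2}.$$

Let $\mu$ be a measure of mass at most one on solutions $(x,v)$ obeying fixed $\mathcal C_b^\infty$ bounds. Let $F$ be a Schwartz function on $\mathbb R^n$ with $|F|\le1$ and spectrum in $\{|\xi|\le\lambda\}$. Suppose that $\theta\le1$ and that, for $\mu$-almost every solution:

- (a) the solutions whose $(x,\mathrm D^rv)$ stays within $\delta$ of its own throughout $I_0$ have $\mu$-measure at most $\theta$;
- (b) there is $i<r$ such that $|\xi\cdot g_i(0)|\ge\lambda/(8r)$ on the spectrum of $F$.

Then

$$\int\Big|\operatorname*{avg}_{t\in I_0}F(x(t))\Big|^pd\mu\ \lesssim\ \theta\,\lambda^n\rho_0^{-r^2-1}\|F\|_p^p+\lambda^{-1}. \tag{5}$$

The constants depend only on $n,r,\kappa$ and the stated bounds. □

Lemma 1 is proved in Appendices A and B. It yields our main result.

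**Theorem 1 (Transfer of dimension).** Let $P$ be a regular stationary solution of (1).

- i) $\dim\nu\ge\min\{n,d_{xu}\}\ge\min\{n,d_u\}$.
- ii) If $d_{xu}>n$, and in particular if $d_u>n$, then $\nu$ is absolutely continuous.
- iii) If $m=1$, then $\dim\nu=\min\{n,d_{xu}\}$. □

The proof, in Appendix C, has three steps.

1. We cover a small set by a test function and split that function by frequency.
2. By (4), each frequency is seen by the drift or by one input channel.
3. Lemma 1 makes the contributions of the high frequencies summable.

**Remark 1.** For $m=1$, part i) implies

$$\dim x(0)\ \ge\ \dim\mathrm D^nu(0).$$

This is the counterpart of [1, Thm. 4], with the same number of derivatives. Applied to a chain of integrators, part iii) gives

$$\dim\mathrm D^ny(0)=\min\{n,\ \sup_r\dim\mathrm D^ry(0)\}$$

for every stationary scalar signal $y$ with deterministic $\mathcal C_b^\infty$ bounds. Thus derivative coordinates reach their largest possible dimension without the genericity assumed in [10]. □

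**Corollary 1 (Multisines).** Suppose that (4) holds along all solutions, and let $x$ be a bounded solution driven by (2). Then the state law of every limit law, and the $\omega$-limit set of $x$, have dimension at least $\min\{n,k\}$. If $k\ge n+1$, these laws have densities and the $\omega$-limit set has positive volume. □

**Corollary 2 (Nonlinear regressors).** Let $u\in\mathcal C_b^\infty$, and let $x$ be a bounded solution whose limit laws are all regular with $d_u\ge d$. Let $\phi:\mathbb R^n\to\mathbb R^s$ be continuous. Suppose that, for every $z\ne0$, the set $\{z^\top\phi=0\}$ has dimension less than $\min\{n,d\}$. If $d>n$, it suffices that these sets have zero volume. Then $\phi(x)$ is PE: for some $T,\alpha>0$,

$$\int_t^{t+T}\phi(x)\phi(x)^\top d\tau\ge\alpha I\qquad\text{for all }t\ge0.\quad\square$$

Both corollaries are derived at the end of Appendix C.

### B. Plants Satisfying Hörmander's Condition

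Under Hörmander's condition, (4) can fail along special trajectories. For strongly accessible analytic plants, generic inputs are known to avoid uncontrollable linearizations [22]. We need a bound on the dimension of the exceptional inputs.

**Lemma 2.** Assume Hörmander's condition and fix $r\ge1$. There are Borel sets $\mathcal B_1,\dots,\mathcal B_m\subset\mathbb R^{rm}$ with the following properties.

- i) Each section of $\mathcal B_c$ obtained by fixing $\mathrm D^ru_{c'}$, $c'\ne c$, has dimension at most $2n-1$.
- ii) Along every smooth solution, $\mathrm D^ru(t)\in\bigcup_c\mathcal B_c$ at all but countably many of the times at which (4) fails. □

**Theorem 2 (Densities under Hörmander's condition).** Let (1) satisfy Hörmander's condition.

- i) Every stationary solution with $d_u>2n-1$ is regular and has an absolutely continuous state law. In particular, the conclusions of Corollary 1 hold whenever $k\ge2n$.
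- ii) Fix $k\ge n$ and the frequencies in (2). For almost every amplitude vector, the conclusions of Corollary 1 hold for all phases and all bounded solutions. □

Lemma 2 and Theorem 2 are proved in Appendix D. The exceptional amplitudes in ii) may depend on the plant.

## IV. Counterexamples

### A. The dimension bound is optimal

Take a stable LTI plant that is reachable from $u_1$ and does not depend on the other inputs. Under (2), its $\omega$-limit set is a smooth image of a $k$-torus, and so has dimension at most $\min\{n,k\}$. The dimension bound of Corollary 1 is therefore attained for all $n,m,k$.

### B. Hörmander's condition needs a larger threshold

**Proposition 1.** Let $n\in\{11,16,21,\dots\}$. There is a polynomial single-input plant of order $n$ that satisfies Hörmander's condition and has the following property. For every $0<s<6(n-1)/5$, it has a stationary solution with $d_u\ge s$ whose state stays in a compact set of zero volume. □

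The construction uses the horizontal lift of a self-similar set, familiar from the Heisenberg group [23].

*Proof.* Write $n=n_1+n_2$ with $n_1=4n_2-4$, and put $k=3n_2-3$. Then

$$2k=n_1+2n_2-2=6(n-1)/5.$$

Define $C_0,\dots,C_{n_1}\in\mathbb R^{n_2}$ by

$$\sum_lC_l\sigma^l=(1,\sigma,\dots,\sigma^{n_2-1})\prod_{j=1}^k(\sigma-j^2).$$

The components are independent polynomials, so the $C_l$ span $\mathbb R^{n_2}$. The plant has state $(\mathrm D^{n_1}y,w)$ and equations

$$y^{(n_1)}=u,\qquad\dot w=\sum_lC_l\,(y^{(l)})^2.$$

I) *Hörmander's condition.* Regard $C_l$ as a constant field in the $w$ directions, and let $\partial_l$ be the coordinate field of $y^{(l)}$. We have $\partial_u^2f=2C_{n_1}$ and $\partial_uf=\partial_{n_1-1}+2uC_{n_1}$.

Suppose that a field $X$ in the Lie algebra equals $\partial_l$ modulo combinations of $C_{l+1},\dots,C_{n_1}$ with variable coefficients. Modulo the same fields, and with $\partial_{-1}=0$,

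$$[X,f]=\partial_{l-1}+2y^{(l)}C_l,\qquad[X,[X,f]]=2C_l.$$

Descending induction on $l$ gives all directions.

II) *A stationary solution.* Let $V=\operatorname{span}\{\cos jt,\sin jt:1\le j\le k\}$. For $a,b\in V$, set

$$\beta(a,b)=\sum_lC_l\sum_{i<l}(-1)^ia^{(l+i)}b^{(l-1-i)}.$$

Since $\sum_l(-1)^lC_la^{(2l)}=0$, we have $\frac d{dt}\beta(a,b)=\sum_lC_la^{(l)}b^{(l)}$. Hence every solution with $y\in V$ is $2\pi$-periodic. Also, $\beta(a,b)(t)$ depends on $b$ only through $\mathrm D^{n_1}b(t)$.

Let $a_0,a_1,\dots$ be independent and uniform on the $2^{2k}$ vertices of a cube in $V$. Put $\gamma=2^{-2k/s}<1/2$ and

$$y=\sum_j\gamma^ja_j,\qquad w(0)=2\sum_{i<j}\gamma^{i+j}\beta(a_i,a_j)(0).$$

An independent uniform time shift in $[0,2\pi]$ produces a stationary solution. The self-similar law of $y$ has dimension $s$, and $y\mapsto\mathrm D^{2k}u(t)$ is a linear bijection for each $t$. Thus $d_u\ge s$.

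III) *Zero volume.* Truncate both sums to indices below $L$, and call the resulting solution $(y_L,w_L)$. With $\varepsilon=\gamma^L$ and $b=y-y_L=O(\varepsilon)$, we have

$$w(t)-w_L(t)=2\beta(y_L,b)(t)+O(\varepsilon^2),\qquad 0\le t\le2\pi.$$

Indeed, this holds at $t=0$ by construction, and the derivative of the error is $\sum_lC_l(b^{(l)})^2$.

For fixed $t$ and $a_0,\dots,a_{L-1}$, the state therefore lies within $O(\varepsilon^2)$ of an $n_1$-dimensional disc of radius $O(\varepsilon)$. There are $\varepsilon^{-s}$ choices of these digits, and $O(\varepsilon^{-2})$ values of $t$ suffice. The compact set of all states thus has volume $O(\varepsilon^{n_1+2n_2-2-s})=O(\varepsilon^{2k-s})$. Let $L\to\infty$. ∎

### C. Discrete time

The linear theory in [1] treats shifts and derivatives alike, but Theorem 1 has no such discrete counterpart. Take $x_{t+1}=u_t$, with independent inputs distributed according to the Cantor measure. A stack of $r$ shifts of $u$ has dimension $r\log2/\log3$, so the richness is infinite. The state nevertheless has dimension $\log2/\log3<1$.

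## V. Conclusions

Under the rank condition, a smooth continuous-time plant passes the dimension of its input to its state, up to the order of the plant. Under Hörmander's condition alone, the threshold for a density remains linear in the order, with a larger constant.

Two questions are left open. We do not know whether exactly $n$ sinusoids always give a density under (4). We also do not know the optimal threshold in Theorem 2, which for the orders in Proposition 1 lies between $6(n-1)/5$ and $2n-1$. The examples in Proposition 1 are not ergodic, and they do not rule out a smaller threshold for the inputs (2).

## VI. Appendix

### A. A Decoupling Lemma

We use the following form of the Bourgain–Demeter–Guth theorem. Let $L$ be a power of two, $p\ge D(D+1)$, and $\epsilon>0$. Suppose that $f_1,\dots,f_L\in L^p(\mathbb R^D)$, and that $f_i$ has spectrum within $O(L^{-D})$ of the arc $\{(\sigma,\dots,\sigma^D):(i-1)/L\le\sigma\le i/L\}$. Then

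$$\|\operatorname{avg}f_i\|_p^p\lesssim L^{-D(D+1)/2+\epsilon}\operatorname{avg}\|f_i\|_p^p. \tag{6}$$

For $p=D(D+1)$, this is [16], in the form of [17, Thm. 1.2 and Lemma 3.6], followed by Hölder's inequality. Larger $p$ follow by interpolation with the trivial case $p=\infty$. By Fubini's theorem, (6) also holds in the presence of additional unrestricted variables.

For $\zeta\in\mathcal P_N^*$, write $\zeta_l(t)=\zeta((\cdot-t)^l)$. The binomial formula gives

$$\zeta_l(a)=\sum_{j\le l}\binom lj(t-a)^{l-j}\zeta_j(t). \tag{7}$$

**Lemma 3.** Let $p\ge N^2$, $\epsilon>0$, $R>0$, and let $K$ be a large power of two. For $\tau\in\{0,1/K,\dots,1-1/K\}$, let $f_\tau\in L^p(\mathcal P_N)$ have spectrum in

$$\Big\{\zeta:\ |\zeta_l(\tau)|\le RK^{-l}\ \text{for all }l<N,\quad\max_l|\zeta_l(0)|\ge1\Big\}.$$

Then

$$\|\operatorname{avg}f_\tau\|_p^p\lesssim K^\epsilon\prod_{l<N}\min\{1,RK^{-l}\}\ \operatorname{avg}\|f_\tau\|_p^p.$$

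*Proof.* If $R\ge K^N$, use Jensen's inequality. Otherwise fix a large integer $s$, and a power of two $L$ with $L^s\le K<2^sL^s$.

I) *Freezing the coefficients.* Take a smooth partition of unity on $[-K^N,K^N]$ with $O(L^N\log K)$ members. One is supported in $[-K^{-2N},K^{-2N}]$ and has label $b=0$. Each of the others is supported within $L^{-N}|b|$ of its label $b\ne0$. We choose them as rescaled bumps, so that their convolution kernels are uniformly bounded in $L^1$.

Apply this partition to each coordinate $\zeta_l(\tau)$ of the spectrum of $f_\tau$. At the cost of a factor $O((L^N\log K)^{Np})$, we may assume that one vector $b$ satisfies

$$|\zeta_l(\tau)-b_l|\le L^{-N}|b_l|+K^{-2N}$$

on the spectrum of every $f_\tau$. Unless all the functions vanish, $\max|b_l|\gtrsim1$ and $|b_l|\lesssim RK^{-l}$.

Put $M_i=\max_l|b_l|L^{il}$, and let $j_i$ attain the maximum. Since $M_{i+1}\ge L^{j_i}M_i$,

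$$L^{j_0+\dots+j_{s-1}}\le M_s/M_0\lesssim R. \tag{8}$$

Call $i$ *good* if $|b_l|L^{il}\le L^{-N}M_i$ for every $l\ne j_i$. Two nonzero terms are within a factor $L^N$ of each other for at most $2N+1$ values of $i$. Hence only $O(N^3)$ indices are not good.

II) *Decoupling one scale at a time.* At step $i<s$, split the average over an interval $[a,a+L^{-i})$ into the averages over its $L$ subintervals. Suppose that $i$ is good, and write $j=j_i$ and $\tau=a+\sigma L^{-i}$. By (7), on the spectrum of $f_\tau$,

$$\frac{L^{il}\zeta_l(a)}{\binom ljb_jL^{ij}}=\sigma^{l-j}+O(L^{-N}),\qquad j<l<N.$$

Thus (6), with $D=N-1-j$, gives the factor $L^{\epsilon/2-\sum_l(l-j)_+}$. If $D=0$, Jensen's inequality gives the same bound.

We also use Jensen's inequality at the other steps, and below the scale $L^{-s}$. In total this loses only $L^{O_N(1)}$ relative to the factors above. By (8), for each $l$,

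$$L^{-\sum_{i<s}(l-j_i)_+}\le\min\{1,L^{\sum_ij_i-sl}\}\lesssim\min\{1,RK^{-l}\}.$$

The accumulated loss is $K^{\epsilon/2}(L\log K)^{O_{N,p}(1)}$. This is $O(K^\epsilon)$ when $s$ is large. ∎

### B. Proof of Lemma 1

Put $q=\lceil3/\kappa\rceil$, so that $q\ge r$ and $\rho_0^q\le\lambda^{-3}$. Let $K\asymp\lambda^h$ be a power of two, and put $\Lambda=K^{4q+2}$. We take $h>0$ small in terms of $n,q,\kappa$, and then $p\ge\max\{n,4q^2\}$ large. Both are fixed in step V. By Bernstein's inequality, $F$ is $O(\lambda)$-Lipschitz.

I) *A chain of integrators represents the variations.*

Let $Z$ be the space of solutions with input $v\in\mathcal P_q$. We use the coordinates $z=(x(0),\mathrm D^qv(0))$ and Lebesgue measure $dz$. Let $Z_M$ be the cube $[-M,M]^{n+q}$. Only bounded values of $M$ will occur.

For $y\in\mathcal P_{2q}$, define

$$\mathcal L_zy(t)=\sum_{i<q}y^{(q-1-i)}(t)\,g_i(t;z).$$

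By (3), the derivative telescopes:

$$\tfrac d{dt}\mathcal L_zy=A\,\mathcal L_zy+g_0y^{(q)}-g_qy. \tag{9}$$

For an interval $I=[a,a+\rho]\subset I_0$, a dyadic number $\eta>0$, and $Y\in\mathcal P_{2q}$, put

$$Y^{I,\eta}(t)=\eta\rho^q\,Y\Big(\frac{t-a}\rho\Big),\qquad G_{z,I}(y)=\operatorname*{avg}_{t\in I}F\big(x_z(t)+\mathcal L_zy(t)\big).$$

On $I$, the $l$-th derivative of $Y^{I,\eta}$ is $O(|Y|\eta\rho^{q-l})$.

Choose a Schwartz function $\varphi$ on $\mathcal P_q$ with $\hat\varphi=1$ on $[-1,1]^q$ and $\hat\varphi=0$ outside $[-2,2]^q$. Define

$$E_{I,\eta}G(y)=\int_{\mathcal P_q}G(y-X^{I,\eta})\varphi(X)\,dX,\qquad\Delta_{I,\eta}=E_{I,\eta/2}-E_{I,\eta},$$

$$Q_{I,\eta}(z)=(\Delta_{I,\eta}G_{z,I})(0),\qquad\mathcal Q_M(\rho,\eta)=\sup_{|I|=\rho}\int_{Z_M}|Q_{I,\eta}|^pdz.$$

The multiplier of $\Delta_{I,\eta}$ is supported where $1\le\eta|\zeta|_I\le4$, with

$$|\zeta|_I=\max_{l<q}\rho^{q-l}|\zeta_l(a)|.$$

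By Fourier inversion, $G_{z,I}$ is a superposition of waves with frequencies $\zeta(y)=\xi\cdot\mathcal L_zy(t)$, $t\in I$. Such a frequency has $\zeta_l(t)=0$ for $l\ge q$. By (7), it satisfies

$$|\zeta|_I\asymp\max_{l<q}\rho^{q-l}|\zeta_l(t)|,\qquad\rho^{q-l}|\zeta_l(a)|\lesssim|\zeta|_I\quad(l<2q). \tag{10}$$

Split $I$ into $K$ equal intervals $I'$. If $t\in I'$, then (10) gives $K^{-q}|\zeta|_I\lesssim|\zeta|_{I'}\lesssim K^{-1}|\zeta|_I$. Therefore

$$\Delta_{I,\eta}G_{z,I}=\sum_{\eta'}\operatorname*{avg}_{I'}\Delta_{I,\eta}\Delta_{I',\eta'}G_{z,I'},\qquad K\eta\lesssim\eta'\lesssim K^q\eta, \tag{11}$$

where $\eta'$ takes $O(\log K)$ dyadic values.

II) *The representation is accurate while $\lambda\rho\eta^2$ is small.*

Assume that

$$\lambda\rho\eta^2\le\Lambda^{-4}. \tag{12}$$

Call $Y\in\mathcal P_{2q}$ *admissible* if $|Y|\le\Lambda^{1/2}$ and $y=Y^{I,\eta}$ satisfies $|y^{(q+j)}(a)|\le(2q)!\,\Lambda^{-1/2}$ for all $j<q$. Put

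$$J=\#\{0\le j<q:\Lambda\eta\le\rho^j\},\qquad N=q+J.$$

Every $Y\in\mathcal P_N$ with $|Y|\le\Lambda^{1/2}$ is admissible.

For admissible $Y$, let $\Psi_Yz$ be the solution with input $v+y^{(q)}$ and with state $x_z(a)+\mathcal L_zy(a)$ at time $a$. Since $a\le\rho_0$ and $\rho\eta\le\lambda^{-1/2}$, the map $\Psi_Y$ differs from the identity by $o(1)$ in $C^1$ on bounded sets. It is therefore injective on $Z_{M+1}$, its Jacobian is comparable to one, and

$$Z_M\subset\Psi_Y(Z_{M+1})\subset Z_{M+2}. \tag{13}$$

By (9), Taylor's formula, and Gronwall's inequality, on $I$ we have

$$|x_{\Psi_Yz}-x_z-\mathcal L_zy|\lesssim|Y|^2\rho\eta^2+|Y|\eta\rho^{q+1}.$$

Since $g_i$ involves only $i$ derivatives of the input,

$$|g_i(t;\Psi_Yz)-g_i(t;z)|\lesssim|Y|\eta\rho^{-i}.$$

Consequently, for $\tilde y=\tilde Y^{I,\eta}$,

$$|\mathcal L_{\Psi_Yz}\tilde y-\mathcal L_z\tilde y|\lesssim|Y||\tilde Y|\rho\eta^2.$$

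By (12) and the Lipschitz bound on $F$, it follows that

$$G_{\Psi_Yz,I'}(\tilde y)=G_{z,I'}(y+\tilde y)+O(K^{-1})\qquad\text{if }|\tilde Y|\le\Lambda,\ I'\subset I.$$

Let $(I',\eta')$ be either $(I,\eta)$ or a pair in (11). If $X\in\mathcal P_q$ and $|X|\le K$, then $X^{I',\eta'}=\tilde Y^{I,\eta}$ with $|\tilde Y|\lesssim K^q$. The part $|X|>K$ of each convolution is $O(K^{-1})$. Thus, for admissible $Y$,

$$Q_{I',\eta'}(\Psi_Yz)=H_{I',\eta'}(Y)+O(K^{-1}),\qquad H_{I',\eta'}(Y):=(\Delta_{I',\eta'}G_{z,I'})(Y^{I,\eta}). \tag{14}$$

III) *One step of the induction.*

Continue to assume (12). Fix $z$ and restrict the bounded functions $H$ to $\mathcal P_N$. If $I'$ begins at $a+\tau\rho$, then (10), applied on $I'$, shows that the spectrum of $H_{I',\eta'}$ satisfies

$$|\zeta_l(\tau)|\lesssim(\eta/\eta')K^{q-l},\qquad l<N. \tag{15}$$

In the variable $Y$, the operator $\Delta_{I,\eta}$ is convolution along $\mathcal P_q$ with a fixed Schwartz kernel $\psi$, whose transform vanishes on the unit cube.

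Put $B=K^{2q}$ and $\chi_B(Y)=\chi(Y/B)$. Here $\chi$ is a Schwartz function with compact spectrum and $|\chi|\ge1$ on $\{|Y|\le1\}$. Multiplication by $\chi_B$ preserves (15), and

$$\psi*(\chi_BH)=\chi_B\,(\psi*H)+O(B^{-1}).$$

For each $\eta'$, apply Lemma 3 to the functions $\psi*(\chi_BH_{I',\eta'})$. By (11),

$$B^{-N}\!\int_{|Y|\le B}|H_{I,\eta}|^p\lesssim K^\epsilon\Big(\sum_{\eta'}\Gamma(\eta')\operatorname*{avg}_{I'}B^{-N}\!\int|\chi_BH_{I',\eta'}|^p+K^{-p}\Big),$$

where

$$\Gamma(\eta')=\prod_{l<q+J}\min\{1,(\eta/\eta')K^{q-l}\}.$$

The region $|Y|>BK=\Lambda^{1/2}$ contributes $O(K^{-p})$ to each normalized integral. Elsewhere we use (14). Integrating over $z\in Z_{M+1}$ and using (13), we obtain, for any $\epsilon>0$,

$$\mathcal Q_M(\rho,\eta)\lesssim K^\epsilon\Big(\max_{\eta'}\Gamma(\eta')\,\mathcal Q_{M+2}(\rho/K,\eta')+K^{-p}\Big). \tag{16}$$

IV) *A weight closes the induction.*

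Define

$$W(\rho,\eta)=\prod_{j=0}^{q-1}\min\{1,\Lambda\eta\rho^{-j}\}\,\max\{1,\lambda\eta\rho^{j+1}\}.$$

We claim that

$$\Gamma(\eta')\,W(\rho/K,\eta')\le W(\rho,\eta). \tag{17}$$

To see this, compare the factors when $(\rho,\eta)$ is replaced by $(\rho/K,\eta')$.

- For $j<J$, the $j$-th minimum grows by at most $(\eta'/\eta)K^j$. The factor $l=q+j$ of $\Gamma$ compensates for this.
- For $j\ge J$, that minimum already equals one and cannot grow.
- The $j$-th maximum grows by at most $\max\{1,(\eta'/\eta)K^{-j-1}\}$. This is the reciprocal of the factor $l=q-1-j$ of $\Gamma$.

Start from a pair $(\rho_0,\eta)$ satisfying (12), with $\eta\ge\lambda^{-2}$. Iterate (16) until (12) fails. Each step multiplies $\lambda\rho\eta^2$ by a factor between $cK$ and $CK^{2q-1}$. So there are $O(1/h)$ steps, and the final pair satisfies

$$\Lambda^{-4}<\lambda\rho\eta^2\le1.$$

At this pair, put $s_j=\eta\rho^{-j}$. The $j$-th factor of $W$ is at least $\min\{1,s_j\}\max\{1,\Lambda^{-4}/s_j\}\ge\Lambda^{-4}$. Hence $W\ge\Lambda^{-4q}$.

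We also still have $\rho\eta\le\lambda^{-1/2}$. For fixed $v$, $t\in I$, and $|X|\le K$, the map $x(0)\mapsto x_z(t)-\mathcal L_zX^{I,\eta}(t)$ is therefore $C^1$-close to the identity. A change of variables gives, at the final pair,

$$\mathcal Q_M\lesssim\|F\|_p^p+K^{-p}\le\Lambda^{4q}W\|F\|_p^p+K^{-p}.$$

Choose $\epsilon$ so that the factors $K^\epsilon$ multiply to at most $K$. By (16), (17), and $\Gamma\le1$,

$$\mathcal Q_M(\rho_0,\eta)\lesssim K\Lambda^{4q}\,W(\rho_0,\eta)\|F\|_p^p+K^{1-p}. \tag{18}$$

V) *From Lebesgue measure to $\mu$.*

Given a solution $z$ drawn from $\mu$, let $\bar z\in Z_M$ have the same $x(0)$ and $\mathrm D^qv(0)$. On $I_0$, their states differ by $O(\lambda^{-3})$. Their distance in the sense of (a) is $O(\rho_0^{q-r})=o(\delta)$.

Let $\eta_0$ be dyadic with $\eta_0\asymp\lambda^{-1}\rho_0^{-r-1}$. The bound on $\kappa$ ensures (12) for $\rho=\rho_0$ and all $\eta\le\eta_0$.

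The frequencies of $G_{\bar z,I_0}$ satisfy $\zeta_{q-1-i}(t)=(q-1-i)!\,\xi\cdot g_i(t)$, and $g_i(t)=g_i(0)+O(\rho_0)$. By (b) and (10), $\eta_0|\zeta|_{I_0}\gtrsim\rho_0^{-1}$. Hence $E_{I_0,\eta_0}G_{\bar z,I_0}=0$. On the other hand, smoothing with $\eta\asymp\lambda^{-2}$ changes $G_{\bar z,I_0}(0)$ by $O(\lambda^{-1})$. Telescoping gives

$$\operatorname*{avg}_{I_0}F(x_z)=\sum_{\lambda^{-2}\le\eta\le\eta_0}Q_{I_0,\eta}(\bar z)+O(K^{-1}). \tag{19}$$

Fix one such $\eta$, with its $J$ and $N$, and write $Q=Q_{I_0,\eta}$ and $H=H_{I_0,\eta}$. Choose the coefficients of $Y\in\mathcal P_{2q}$ independently and uniformly, subject to

$$|Y_l|\le K\quad(l<N),\qquad|Y_{q+j}|\le\frac{\rho_0^j}{K\Lambda\eta}\le\frac1K\quad(j\ge J).$$

Then $Y$ is admissible. Let $z'$ be $\Psi_Y\bar z$ with its initial state shifted by an independent vector, uniform in the ball of radius $(\lambda K)^{-1}$. This shift changes $Q$ by $O(K^{-1})$.

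By (10), the bounded function $H$ has spectrum in a fixed ball. It is therefore $O(1)$-Lipschitz, and its restriction to $\mathcal P_N$ is reproduced by a fixed Schwartz kernel. Together with (14), this gives

$$|Q(\bar z)|^p=|H(0)|^p\lesssim K^{2q}\big(\mathbb E|Q(z')|^p+K^{-p}\big). \tag{20}$$

The $j$-th input coordinate of $z'$ is uniform on an interval of length at least $(K\Lambda)^{-1}\min\{1,\Lambda\eta\rho_0^{-j}\}$. So the density of $z'$ is at most a constant times

$$\mathcal D=(\lambda K)^n(K\Lambda)^q\prod_{j<q}\min\{1,\Lambda\eta\rho_0^{-j}\}^{-1}.$$

In the sense of (a), $z'$ is within $O(K\eta_0\rho_0^{1-r})+o(\delta)=o(\delta)$ of $z$. The solutions $z$ that can produce a given $z'$ thus form a set of diameter at most $\delta$, whose $\mu$-measure is at most $\theta$. By Fubini's theorem,

$$\int\mathbb E|Q(z')|^p\,d\mu(z)\lesssim\theta\,\mathcal D\,\mathcal Q_{M+1}(\rho_0,\eta).$$

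The minima in $\mathcal D$ cancel those in $W$. The remaining product satisfies

$$\prod_j\max\{1,\lambda\eta\rho_0^{j+1}\}\lesssim\rho_0^{-r(r+1)/2}\le\rho_0^{-r^2}.$$

By (18) and (20), there is $C=C(n,q)$ such that

$$\int|Q(\bar z)|^pd\mu\lesssim K^C\big(\theta\lambda^n\rho_0^{-r^2}\|F\|_p^p+\lambda^{n+2q}K^{-p}\big).$$

Take $h$ small enough that $Ch\le\kappa/2$, and then $p$ with $ph\ge n+2q+3$. The sum (19) has $O(\log\lambda)$ terms, and (5) follows. ∎

### C. Proof of Theorem 1 and of Its Corollaries

Modifying $f$ away from the range of the solutions, we may assume that it has compact support. Fix $0<\beta\le n$ and $\alpha$ with $\beta<\alpha<d_{xu}$. We show that

$$E\text{ compact},\quad\mathcal H^\beta(E)=0\quad\Longrightarrow\quad\nu(E)=0. \tag{21}$$

By inner regularity, this gives i), and the case $\beta=n$ gives ii). Part iii) then follows because $x(0)$ is a projection of $(x(0),\mathrm D^ru(0))$.

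I) *Good time windows.*

For each integer $r\ge1$, choose $0<\kappa\le1/(4r+4)$ with

$$\kappa\big((2r+2)\alpha+r^2+1\big)\le(\alpha-\beta)/2. \tag{22}$$

Put $\lambda=2^l$, $\rho_l=2^{-\lceil\kappa l\rceil}$, and $\delta_l=\lambda^{-1}\rho_l^{-2r-2}$. Note that $\delta_l\to0$. A dyadic interval $I\subset[0,1)$ of length $\rho_l$ is *$l$-good* for a path if both of the following hold.

- At its left endpoint, for every $\xi$, some $X\in\{f,g_{c,i}:i<r\}$ satisfies $|\xi\cdot X|\ge|\xi|/r$.
- For every $c$, the paths whose $(x,\mathrm D^ru_c)$ stays within $\delta_l$ of its own throughout $I$ have $P^c$-measure at most $\delta_l^\alpha$.

Let $t$ be uniform on $[0,1)$ and independent of the path. By stationarity, $x(t)$ has law $\nu$ and (4) holds almost surely at $t$. The conditioning that defines $P^c$ is also shift-invariant. Hence, for large $r$, the conditional law of $(x(t),\mathrm D^ru_c(t))$ almost surely has lower local dimension greater than $\alpha$ at the observed point.

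It follows that, almost surely, there are $r$ and $l_0$ such that the interval containing $t$ is $l$-good for every $l\ge l_0$.

Fix one of these countably many pairs $(r,l_0)$. Let $\nu_l$ be the law of $x(t)$ restricted to the event that the intervals containing $t$ are good at levels $l_0,\dots,l$. These measures decrease to a measure $\nu_\infty$. It suffices to prove $\nu_\infty(E)=0$.

II) *High frequencies are summable.*

Given $0<\varepsilon\le1$, cover $E$ by finitely many balls with radii $r_i$ such that $\sum r_i^\beta\le\varepsilon$. For each ball, take an $r_i^{-1}$-Lipschitz function with values in $[0,1]$, equal to one on the ball and to zero outside its double. Let $F$ be their maximum. Then $\|F\|_1\lesssim\varepsilon$. With $p\ge n$ from Lemma 1,

$$\|F(\cdot+e)-F\|_p^p\lesssim\sum_ir_i^n\min\{1,|e|/r_i\}^p\le|e|^{n-\beta}.$$

Let $S_l$ be the usual smooth frequency cutoff, equal to one on $|\xi|\le\lambda/2$ and to zero on $|\xi|\ge\lambda$. Then $F_l=(S_l-S_{l-1})F$ satisfies

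$$\|F_l\|_\infty\lesssim1,\qquad\|F_l\|_p^p\lesssim\lambda^{\beta-n}.$$

Split $F_l$ smoothly into a bounded number of pieces $\tilde F$ obeying the same bounds, with spectra in balls whose radius is a small multiple of $\lambda$. For each piece and each good interval $I$, some $X$ from the first condition satisfies $|\xi\cdot X|\ge\lambda/(8r)$ on the doubled ball.

Suppose first that $X=f$, evaluated at the left endpoint. Then $\tilde F=X\cdot\nabla U$ with $|U|\lesssim\lambda^{-1}$ and $|\nabla U|\lesssim1$. Since $\dot x=X+O(\rho_l)$ on $I$,

$$\Big|\operatorname*{avg}_I\tilde F(x)\Big|\lesssim(\lambda\rho_l)^{-1}+\rho_l.$$

Suppose instead that $X=g_{c,i}$. Condition on the other channels and absorb them into the time dependence of $f$. Apply Lemma 1 with $\theta=\delta_l^\alpha$, taking for $\mu$ the restriction of $P^c$ to the paths for which $I$ is good and this alternative holds. By (22), the right side of (5) is $O(\lambda^{-(\alpha-\beta)/2}+\lambda^{-1})$, uniformly in the conditioning.

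The event defining $\nu_l$ depends on $t$ only through $I$. Hölder's inequality and averaging over $I$ therefore give $\gamma>0$ such that

$$\Big|\int F_l\,d\nu_l\Big|\lesssim2^{-\gamma l}, \tag{23}$$

uniformly in $\varepsilon$.

III) *Summation.*

Since $S_lF\to F$ uniformly, telescoping gives

$$\nu_\infty(E)\le\int F\,d\nu_\infty=\int S_{l_0}F\,d\nu_{l_0}+\sum_{l>l_0}\Big[\int F_l\,d\nu_l-\int S_{l-1}F\,d(\nu_{l-1}-\nu_l)\Big].$$

Each term tends to zero as $\varepsilon\to0$, because $\|S_lF\|_\infty\lesssim2^{ln}\varepsilon$. By (23), the terms are dominated by a constant times the summable sequence $2^{-\gamma l}+\|\nu_{l-1}-\nu_l\|$. Dominated convergence gives $\nu_\infty(E)=0$, which proves (21).

IV) *The corollaries.*

Corollary 1 follows from $d_u=k$ and the fact that $\nu$ is supported in the $\omega$-limit set.

For Corollary 2, suppose that $\phi(x)$ is not PE. Then there are unit vectors $z_j$ and intervals of length $j$ on which $\int|z_j^\top\phi(x)|^2\le1$. Along a subsequence, $z_j\to z$ and these intervals define a limit law. Its state law is concentrated on $\{z^\top\phi=0\}$, which contradicts Theorem 1. ∎

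### D. Proof of Lemma 2 and Theorem 2

I) *The exceptional sets.*

Let $\mathcal F$ be the countable family of fields $X(x,u)$ obtained from $f$ by repeated use of the operators $\partial_{u_c}$ and $\operatorname{ad}_f=[f,\cdot]$, with brackets taken in $x$. The commutator of $\partial_{u_c}$ with $\operatorname{ad}_X$ is $\operatorname{ad}_{\partial_{u_c}X}$. So the linear span of $\mathcal F$ contains every $\partial_u^\gamma f$ and is invariant under bracketing with these fields. By Hörmander's condition, $\mathcal F$ spans $\mathbb R^n$ at every $(x,u)$.

For a row vector $\pi$ and $X\in\mathcal F$, consider the function $\pi X(x,u)$ and its formal time derivatives under

$$\dot x=f,\qquad\dot\pi=-\pi A.$$

Let $\mathcal B_c$ be the set of values of $\mathrm D^ru$ for which there are $X\in\mathcal F$, $x$, and a unit vector $\pi$ such that $\pi X$ and its first $r-1$ formal derivatives vanish, while $\pi\,\partial_{u_c}X\ne0$. This set is $\sigma$-compact.

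Fix $X$ and the derivatives of the other channels. The triple $(x,\pi,u_c)$ then lies on a smooth hypersurface of $\mathbb R^n\times S^{n-1}\times\mathbb R$, of dimension $2n-1$. In the $j$-th formal derivative, $u_c^{(j)}$ has the nonzero coefficient $\pi\,\partial_{u_c}X$. Hence $\mathrm D^ru_c$ is a smooth function on this hypersurface, which proves Lemma 2 i).

II) *An adjoint vector.*

Fix a smooth solution. The span in (4) is preserved by the operation $\nabla X=AX-\dot X$ on its generators, because

$$\nabla g_{c,i}=g_{c,i+1},\qquad\nabla f=-\sum_c\dot u_c\,g_{c,0}.$$

The times at which (4) fails are covered by countably many sets $T$ of the following kind. A fixed list $X_1,\dots,X_s$ of generators, with $s<n$, is independent on an open interval containing $T$, and is a basis of the span at each time in $T$.

On this interval, choose smooth row vectors $X_j^*$ dual to the $X_j$, and solve the linear equation

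$$\dot\pi=-\pi A+\sum_j(\pi\nabla X_j)X_j^*$$

from a nonzero value that annihilates all the $X_j$. Then $\frac d{dt}(\pi X_j)=0$, and $\pi$ never vanishes. On $T$, the vector $\pi$ annihilates the whole span. In particular, $\pi f=0$ and $\dot\pi=-\pi A$ there.

III) *The input is constrained.*

Discard the isolated points of each set $\{t\in T:\pi X=0\}$, $X\in\mathcal F$. This removes countably many times. A smooth function vanishes to infinite order at an accumulation point of its zeros. Thus, at any remaining $t\in T$, the function $\dot\pi+\pi A$ vanishes to infinite order, and so does every $\pi X$ that vanishes at $t$.

Suppose that, at this time, $\pi X=0$ always implies $\pi\,\partial_{u_c}X=0$ for all $c$. Then the identity

$$\tfrac d{dt}(\pi X)=\pi[f,X]+\sum_c\dot u_c\,\pi\,\partial_{u_c}X$$

shows that it also implies $\pi[f,X]=0$. Starting from $X=f$, we find that $\pi$ annihilates all of $\mathcal F$, which is impossible.

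So there are $X$ and $c$ such that $\pi X$ vanishes to infinite order and $\pi\,\partial_{u_c}X\ne0$. After normalizing $\pi(t)$, we obtain $\mathrm D^ru(t)\in\mathcal B_c$. This proves Lemma 2.

IV) *Proof of Theorem 2.*

By Lemma 2 ii), stationarity, and Fubini's theorem, $P$ is regular whenever

$$P\big(\mathrm D^ru(0)\in\mathcal B_c\big)=0\qquad\text{for all }c. \tag{24}$$

If $d_u>2n-1$, choose $r$ so that all the conditional laws of $\mathrm D^ru_c(0)$ have dimension greater than $2n-1$. Lemma 2 i) gives (24). Since $2n-1\ge n$, Theorem 1 proves i).

For ii), take $r=2k$. The sections of $\mathcal B_c$ have dimension at most $2n-1<2k$, so they are Lebesgue-null. The map from the amplitudes and phases of channel $c$ to $\mathrm D^{2k}u_c(0)$ consists of polar coordinates followed by a linear bijection. It therefore pulls null sets back to null sets.

By Fubini's theorem, for almost every amplitude vector, (24) holds under uniform phases. For these amplitudes, every limit law of every bounded solution is regular and has $d_u=k$. Theorem 1 applies. ∎

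## References

[1] M. Borghesi, S. Baroncini, G. Carnevale, A. Bosso, and G. Notarstefano, "On sufficient richness for linear time-invariant systems," arXiv:2502.04062, 2025.

[2] S. Boyd and S. S. Sastry, "Necessary and sufficient conditions for parameter convergence in adaptive control," *Automatica*, vol. 22, 1986.

[3] J. C. Willems, P. Rapisarda, I. Markovsky, and B. De Moor, "A note on persistency of excitation," *Systems & Control Letters*, vol. 54, 2005.

[4] A. Shakouri, H. J. van Waarde, and M. K. Camlibel, "A new perspective on Willems' fundamental lemma: Universality of persistently exciting inputs," arXiv:2503.12489, 2025.

[5] J.-S. Lin and I. Kanellakopoulos, "Nonlinearities enhance parameter convergence in strict feedback systems," *IEEE Transactions on Automatic Control*, vol. 44, 1999.

[6] M. Alsalti, V. G. Lopez, and M. A. Müller, "On the design of persistently exciting inputs for data-driven control of linear and nonlinear systems," *IEEE Control Systems Letters*, vol. 7, 2023.

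[7] N. Musavi, Z. Guo, G. E. Dullerud, and Y. Li, "Finite sample identification of analytic nonlinear systems," arXiv:2608.29908, 2026.

[8] G. Tran and R. Ward, "Exact recovery of chaotic systems from highly corrupted data," *Multiscale Modeling & Simulation*, vol. 15, 2017.

[9] Y. Bakhtin and T. Hurth, "Invariant densities for dynamical systems with random switching," *Nonlinearity*, vol. 25, 2012.

[10] T. Sauer and J. A. Yorke, "Are the dimensions of a set and its image equal under typical smooth functions?" *Ergodic Theory and Dynamical Systems*, vol. 17, 1997.

[11] F. Ledrappier and E. Lindenstrauss, "On the projections of measures invariant under the geodesic flow," *International Mathematics Research Notices*, 2003.

[12] E. Järvenpää, M. Järvenpää, and M. Leikas, "(Non)regularity of projections of measures invariant under geodesic flow," *Communications in Mathematical Physics*, vol. 254, 2005.

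[13] J. Zahl, "On maximal functions associated to families of curves in the plane," arXiv:2307.05894.

[14] S. Gan, S. Guo, and H. Wang, "A restricted projection problem for fractal sets in $\mathbb R^n$," arXiv:2211.09508.

[15] S. Jeon and C. Oh, "Positive measure for restricted projections along smooth non-degenerate curves," arXiv:2608.21822, 2026.

[16] J. Bourgain, C. Demeter, and L. Guth, "Proof of the main conjecture in Vinogradov's mean value theorem for degrees higher than three," *Annals of Mathematics*, vol. 184, 2016.

[17] S. Guo, Z. K. Li, P.-L. Yung, and P. Zorin-Kranich, "A short proof of $\ell^2$ decoupling for the moment curve," *American Journal of Mathematics*, vol. 143, 2021.

[18] M. Pramanik and A. Seeger, "$L^p$ regularity of averages over curves and bounds for associated maximal operators," *American Journal of Mathematics*, vol. 129, 2007.

[19] D. Beltran, J. Hickman, and C. D. Sogge, "Variable coefficient Wolff-type inequalities and sharp local smoothing estimates for wave equations on manifolds," *Analysis & PDE*, vol. 13, 2020.

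[20] K. Falconer, *Techniques in Fractal Geometry*. Wiley, 1997.

[21] L. M. Silverman and H. E. Meadows, "Controllability and observability in time-variable linear systems," *SIAM Journal on Control*, vol. 5, 1967.

[22] E. D. Sontag, "Universal nonsingular controls," *Systems & Control Letters*, vol. 19, 1992.

[23] Z. M. Balogh and J. T. Tyson, "Hausdorff dimensions of self-similar and self-affine fractals in the Heisenberg group," *Proceedings of the London Mathematical Society*, vol. 91, 2005.
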